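# A Short Analysis of Hybrid Coordinate Descent via Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid coordinate descent (hybridCD) samples one variable from each block of a partition and updates the best of them. The main theorem of Fang, Fang, Yu and Li (2021) concerns an $n\times d$ data matrix whose columns follow a Gaussian mixture. When the blocks $B_i$ are the mixture components, it shows that hybridCD retains a fraction $\Omega(1/(n\max_i\log^2|B_i|))$ of the progress guaranteed by greedy selection, with probability at least $1-4de^{-n/4}$. The original proof combines three probabilistic estimates, including a bound on the smallest singular value of a Gaussian matrix. We give a short, self-contained proof with a single estimate, which follows from rotational symmetry and Jensen's inequality. It yields the fraction $1/(9n)$ with probability at least $1-de^{-n/2}$, for all block sizes, and the order $1/n$ is optimal. The same estimate proves the companion theorem on inexact partitions with one of its two assumptions removed.

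## 1 INTRODUCTION

Coordinate descent is a standard tool for learning problems with many features, and its speed depends on how coordinates are selected. Randomized coordinate descent (RCD) evaluates one partial derivative per step. Greedy coordinate descent (GCD) uses the largest partial derivative, which guarantees more progress but may require the whole gradient. Fang et al. (2021), abbreviated FFYL below, introduced hybridCD as a compromise. The variables are split into $k$ blocks, and the greedy choice is made among $k$ random representatives.

The loss of hybridCD relative to GCD is governed by a ratio $\rho$ of two squared norms of the gradient. Convergence rates in terms of $\rho$ follow from the usual arguments for GCD, so the substance of the theory is a lower bound on $\rho$ for data with a group structure. This is FFYL Theorem 6.7, which we call the main theorem. FFYL Theorem 6.10 extends it to inexact partitions.

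In this work, we give a simpler proof of the main theorem. The entire argument consists of Lemma 6.2 and the few lines proving Theorem 6.3. It uses no result from random matrix theory, and the only integral it needs is $\mathbb E e^{\xi^2/4}=\sqrt2$ for a standard normal $\xi$. It also removes the logarithmic factor and lowers the failure probability. We then use the same lemma to treat inexact partitions, including those computed from the data.

## 2 RELATED WORK

### 2.1 GREEDY COORDINATE DESCENT

Nesterov (2012) proved global rates for RCD. Nutini et al. (2015) explained the advantage of GCD by measuring strong convexity in the 1-norm. Dhillon et al. (2011) and Karimireddy et al. (2019) analyzed approximate greedy rules. Proposition 6.1 below follows these analyses and that of FFYL, and is included only for completeness.

### 2.2 VARIABLE PARTITIONING

Scherrer et al. (2012) clustered features for parallel coordinate descent, and Lu and Mazumder (2020) studied random-then-greedy selection for boosting. The algorithm, the partition norm and the data model considered here are those of FFYL. Theirs is the only earlier proof of the main theorem that we know of.

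### 2.3 COHERENCE OF RANDOM SUBSPACES

Comparing the $\infty$-norm with the 2-norm on a subspace amounts to bounding its coherence (Candès and Recht, 2009). In work on differential privacy, Hardt and Roth (2012, Lemma 5.11) and d'Orsi and Novikov (2025, Theorem 5.12) bounded the coherence of low-rank matrices perturbed by Gaussian noise. The latter paper relies on rotational symmetry and is the closest to ours in technique. Our inequality (6.2) is a bound of this kind for a rank-one mean, and we do not claim the underlying phenomenon as new.

Exchanging a random subspace for a random vector is familiar from proofs of the Johnson–Lindenstrauss lemma (Dasgupta and Gupta, 2003). Comparing a random unit vector with a Gaussian vector through Jensen's inequality is folklore. Our contribution is to reduce both partitioning theorems to one estimate that these two devices prove directly.

## 3 PRELIMINARIES

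We study the problem

$$\min_{x\in\mathbb R^d}F(x):=f(Ax),$$

where $A\in\mathbb R^{n\times d}$ and $f$ is convex and differentiable. Every gradient $\nabla F(x)=A^\top\nabla f(Ax)$ lies in the row space $\operatorname{row}(A)$. Our bounds on $\rho$ use no other property of $F$. We write $e_j$ for the $j$-th unit vector, $\mathbf 1$ for the all-ones vector, and $z_B$ for the restriction of $z$ to $B\subseteq[d]$.

**Assumption 3.1** (Gaussian mixture). The set $[d]$ is divided into true groups $\mathcal B^*=\{B_i^*\}_{i=1}^k$. The columns of $A$ are independent, and column $j$ has law $\mathcal N(\mu_i,\sigma^2I_n)$ for $j\in B_i^*$. The means $\mu_i$ and the noise level $\sigma>0$ are arbitrary.

If the group labels are random, we condition on them and ignore empty groups. Our bounds do not depend on the labels, so they also hold unconditionally.

**Definition 3.2.** For a partition $\mathcal B$ of $[d]$ into nonempty blocks, let

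$$\|z\|_{\mathcal B,\infty}:=\max_{B\in\mathcal B}\frac{\|z_B\|_2}{\sqrt{|B|}},\qquad
\rho(\mathcal B):=\inf_{x:\,\nabla F(x)\ne0}\frac{\|\nabla F(x)\|_{\mathcal B,\infty}^2}{\|\nabla F(x)\|_\infty^2}.$$

Summing over the blocks gives

$$\|z\|_2\le\sqrt d\,\|z\|_{\mathcal B,\infty}.\tag{3.1}$$

The ratio $\rho$ is the quantity that FFYL estimate in their proofs and use in their rates. In this notation, the main theorem asserts that under Assumption 3.1,

$$\rho(\mathcal B^*)=\Omega\!\left(\frac1{n\max_i\log^2|B_i^*|}\right)\quad\text{with probability at least }1-4de^{-n/4}.\tag{3.2}$$

## 4 MOTIVATION

The original proof of (3.2) writes $z=A^\top r$ and estimates the two norms of $z$ separately on each block, in terms of $\mu_i^\top r$ and $\sigma\|r\|_2$. For the 2-norm, it expands a square into signal, noise and cross terms. The noise term requires a bound on the smallest singular value of a Gaussian matrix (Rudelson and Vershynin, 2010), and the cross term requires a second estimate. A third estimate, on the longest noise column, controls the $\infty$-norm. These are combined in the regime $|B_i^*|\gg n$.

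In the last step, $r$, $\mu_i$ and $\sigma$ all cancel. This suggests a question: can the two norms be compared directly, without estimating either one?

## 5 PROPOSED METHOD

We work with the row space itself. The proof rests on three observations about a single block.

- Each entry of a vector is the block average plus a deviation, and the average is bounded by the root mean square.
- The deviation is an inner product with a fixed vector $v\perp\mathbf 1$. It is therefore controlled, for all gradients at once, by the projection of $v$ onto the row space.
- The columns share one mean, so all directions orthogonal to $\mathbf 1$ are statistically equivalent. We may thus replace $v$ by a Gaussian vector, whose projection onto $n$ dimensions is easy to bound.

## 6 ANALYSIS

We first recall how $\rho$ enters the convergence rate, and then prove the main theorem in §6.2. The proofs for §6.1 and §6.3, which the main theorem does not use, are given in §8.

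### 6.1 CONVERGENCE

Suppose that $F$ attains its minimum $F^*$ on a set $X^*$, and that $\nabla_jF$ is $L_j$-Lipschitz along $e_j$. Let $L_{\max}:=\max_jL_j$. At step $t$, hybridCD draws one index uniformly from each block of $\mathcal B$. It selects the drawn index $j$ with the largest $|\nabla_jF(x^{(t)})|$ and sets

$$x^{(t+1)}=x^{(t)}-L_j^{-1}\nabla_jF(x^{(t)})\,e_j.$$

**Proposition 6.1** (cf. FFYL Theorems 6.5 and 6.6). *Fix $A$ and $\mathcal B$, and let $\Delta_t:=F(x^{(t)})-F^*$.*

*(a) If every $x$ with $F(x)\le F(x^{(0)})$ is within 1-norm distance $D$ of $X^*$, then*

$$\mathbb E\Delta_t\le\frac{2L_{\max}D^2}{\rho(\mathcal B)\,t}\qquad(t\ge1).$$

*(b) Let $q\in\{2,\infty\}$ and $\lambda>0$. If $\|\nabla F(x)\|_q^2\ge2\lambda(F(x)-F^*)$ for all $x$, then at every non-optimal iterate*

$$\mathbb E[\Delta_{t+1}\mid x^{(t)}]\le\left(1-\frac{\lambda}{L_{\max}}\,\frac{\|\nabla F(x^{(t)})\|_{\mathcal B,\infty}^2}{\|\nabla F(x^{(t)})\|_q^2}\right)\Delta_t.$$

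The hypothesis of (b) is implied by $\lambda$-strong convexity in the norm dual to $\|\cdot\|_q$. GCD is the case of singleton blocks, for which $\rho=1$.

### 6.2 EXACT PARTITIONING

The following lemma is the only probabilistic estimate in the proof.

**Lemma 6.2** (Projection lemma). *Let $X=M+\sigma G\in\mathbb R^{n\times m}$, where $M$ is fixed and $G$ has independent standard normal entries. Fix a subspace $H\subseteq\ker M$ of dimension $h\ge1$, a vector $v\in H$, and $s\ge n$. With probability at least $1-e^{-s/2}$,*

$$|\langle z,v\rangle|\le2\sqrt{s/h}\;\|v\|_2\|z\|_2\qquad\text{for all }z\in\operatorname{row}(X).$$

*Proof.* We may assume $\|v\|_2=1$. Let $P$ be the orthogonal projector onto $\operatorname{row}(X)$. For $z\in\operatorname{row}(X)$ we have $\langle z,v\rangle=\langle z,Pv\rangle$, so it suffices to bound $\|Pv\|_2$.

Given a unit vector $u\in H$, choose an orthogonal matrix $Q$ that maps $v$ to $u$ and is the identity on $H^\perp$. The rows of $M$ lie in $H^\perp$, so $MQ=M$ and $XQ$ has the same law as $X$. The projector onto $\operatorname{row}(XQ)$ is $Q^\top PQ$. Hence $\|Pv\|_2$ has the same law as $\|Q^\top PQv\|_2=\|Pu\|_2$.

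Now let $g$ be a standard Gaussian vector in $H$, independent of $X$. Then

$$\mathbb E\,e^{h\|Pv\|_2^2/4}\overset{(i)}{\le}\mathbb E\,e^{\|g\|_2^2\|Pv\|_2^2/4}\overset{(ii)}{=}\mathbb E\,e^{\|Pg\|_2^2/4}\overset{(iii)}{\le}2^{n/2}.\tag{6.1}$$

Step (i) is Jensen's inequality in $g$, since $\mathbb E\|g\|_2^2=h$. For (ii), condition on $g$ and take $u=g/\|g\|_2$ above. For (iii), condition on $X$. The vector $Pg$ is then centered Gaussian, and its covariance has rank at most $n$ and eigenvalues at most 1. Each nonzero eigenvalue contributes a factor of at most $\mathbb Ee^{\xi^2/4}=\sqrt2$, where $\xi\sim\mathcal N(0,1)$.

Markov's inequality gives $\mathbb P(h\|Pv\|_2^2>4s)\le2^{n/2}e^{-s}\le e^{-s/2}$. $\square$

**Theorem 6.3** (Main theorem). *Under Assumption 3.1, with probability at least $1-de^{-n/2}$,*

$$\rho(\mathcal B^*)\ge\frac1{(1+2\sqrt n)^2}\ge\frac1{9n}.$$

*Proof.* Fix $j\in[d]$, let $B=B_i^*$ be its group, and put $m=|B|$. We claim that with probability at least $1-e^{-n/2}$,

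$$|z_j|\le(1+2\sqrt n)\,\frac{\|z_B\|_2}{\sqrt m}\qquad\text{for all }z\in\operatorname{row}(A).\tag{6.2}$$

This is trivial for $m=1$. Otherwise, apply Lemma 6.2 to the columns indexed by $B$, with $M=\mu_i\mathbf 1^\top$, $H=\mathbf 1^\perp$, $v=e_j-\mathbf 1/m$ and $s=n$. Since $h=m-1$ and $\|v\|_2^2=(m-1)/m$, we get

$$|z_j|\le\frac{|\langle z_B,\mathbf 1\rangle|}{m}+|\langle z_B,v\rangle|\le\frac{\|z_B\|_2}{\sqrt m}+2\sqrt n\,\frac{\|z_B\|_2}{\sqrt m},$$

which is (6.2). A union bound over $j$ gives $\|z\|_\infty\le(1+2\sqrt n)\|z\|_{\mathcal B^*,\infty}$ on $\operatorname{row}(A)$, and this space contains every gradient. $\square$

Theorem 6.3 implies (3.2) in full. The failure probability is smaller, and $\max_i\log^2|B_i^*|\ge\log^22$ unless all groups are singletons, in which case $\rho=1$. On the event of the theorem, Proposition 6.1(a) gives $\mathbb E\Delta_t\le18nL_{\max}D^2/t$. Part (b) with $q=\infty$ gives the contraction factor $1-\lambda/(9nL_{\max})$.

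**Remark 6.4.** The order $1/n$ cannot be improved in general. Take $k=1$, $d\ge n$ and $f=\frac12\|\cdot\|_2^2$, so that every vector in $\operatorname{row}(A)$ is a gradient. The projector $P$ onto this space almost surely has trace $n$, so $P_{jj}\ge n/d$ for some $j$. The vector $z=Pe_j$ satisfies $z_j=\|z\|_2^2=P_{jj}$. Therefore $\rho(\mathcal B^*)\le1/(dP_{jj})\le1/n$.

### 6.3 INEXACT PARTITIONING

A clustering algorithm will usually misplace some variables. For $p\in(0,1]$, call a partition $\mathcal B$ *$p$-representative* if every true group $B_i^*$ satisfies $|B\cap B_i^*|\ge p|B|$ for some block $B\in\mathcal B$. Applying Lemma 6.2 to differences of unit vectors gives the following result.

**Theorem 6.5.** *Under Assumption 3.1, with probability at least $1-de^{-n/4}$,*

$$\rho(\mathcal B)\ge\left(p^{-1/2}+4\sqrt n\right)^{-2}$$

*holds simultaneously for all $p\in(0,1]$ and all $p$-representative partitions $\mathcal B$.*

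The partition may therefore depend on $A$ in any way, and even $p=1/n$ suffices for $\rho\ge1/(25n)$.

FFYL Theorem 6.10 makes two assumptions on $\mathcal B=\{B_i\}_{i=1}^k$. With $\mu_{\rm gap}:=\max_{i,i'}\|\mu_i-\mu_{i'}\|_\infty$, the first is

$$\frac{|B_i\cap B_i^*|}{|B_i|}\ge1-\frac{\sigma}{\mu_{\rm gap}+\sigma\log|B_i|}\qquad\text{for all }i\in[k].\tag{A1}$$

The second, (A2), requires the distances from the columns of each block to their centroid to agree within a factor $C$. The conclusion is $\rho(\mathcal B)=\Omega(1/(nC^2\max_i\log^2|B_i|))$ with probability at least $1-4de^{-n/4}-1/n$. We obtain a stronger conclusion without (A2).

**Corollary 6.6.** *Under Assumption 3.1, with probability at least $1-de^{-n/4}$, every partition satisfying (A1) has $\rho(\mathcal B)\ge1/(200n)$.*

## 7 CONCLUSION

We have shown that the guarantee for hybridCD on Gaussian mixture data follows from a symmetry of the row space and the one-line computation (6.1). The proof covers all block sizes, attains the optimal order $1/n$, and extends to partitions computed from the data. We have not revisited the accelerated rate of FFYL, which does not involve $\rho$. Since the argument relies on rotational invariance, an equally short treatment of more general noise remains a question for future work.

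## 8 PROOFS

### Proof of Proposition 6.1

*Proof.* Condition on $x^{(t)}$, put $z=\nabla F(x^{(t)})$, and let $j_B$ be the index drawn from block $B$. By coordinate smoothness, the step lowers $F$ by at least $\max_Bz_{j_B}^2/(2L_{\max})$. Since $\mathbb E\max_Bz_{j_B}^2\ge\max_B\mathbb Ez_{j_B}^2=\|z\|_{\mathcal B,\infty}^2$, we have

$$\mathbb E[\Delta_{t+1}\mid x^{(t)}]\le\Delta_t-\frac{\|z\|_{\mathcal B,\infty}^2}{2L_{\max}}.\tag{8.1}$$

Multiplying the subtracted term by $2\lambda\Delta_t/\|z\|_q^2\le1$ proves (b).

For (a), the iterates stay in the initial sublevel set, so convexity gives $\Delta_t\le D\|z\|_\infty$. We may assume $D>0$. Put $\delta_t=\mathbb E\Delta_t$ and $c=\rho(\mathcal B)/(2L_{\max}D^2)$. By (8.1) and Jensen's inequality, $\delta_{t+1}\le\delta_t-c\delta_t^2$. As long as $\delta_{t+1}>0$, this gives

$$\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge c\,\frac{\delta_t}{\delta_{t+1}}\ge c.$$

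Summing yields $\delta_t\le1/(ct)$. $\square$

### Proof of Theorem 6.5

*Proof.* For $j\ne l$ and $s\ge n$, let $E_{jl}(s)$ be the event that

$$|z_j-z_l|\le4\sqrt{s/d}\;\|z\|_2\qquad\text{for all }z\in\operatorname{row}(A).$$

If columns $j$ and $l$ have the same mean, then, whatever the other means are,

$$\mathbb P\big(E_{jl}(s)^c\big)\le e^{-s/2}.\tag{8.2}$$

Indeed, for $d<2n$ the event always holds, because $|z_j-z_l|\le\sqrt2\|z\|_2$. For $d\ge2n$, apply Lemma 6.2 to the whole matrix $A$ with $v=e_j-e_l$ and $H=\ker(\mathbb EA)$, whose dimension is at least $d-n\ge d/2$.

Thus $E_{jl}(n)$ holds for all pairs within true groups, except with probability at most $\min\{1,d^2e^{-n/2}\}\le de^{-n/4}$. This event does not refer to $\mathcal B$. Suppose that it occurs, and let $\mathcal B$ be $p$-representative.

Take $z\in\operatorname{row}(A)$ and $j\in B_i^*$. Choose $B\in\mathcal B$ with $|B\cap B_i^*|\ge p|B|$, and let $l$ minimize $|z_l|$ over $B\cap B_i^*$. Then $p|B|z_l^2\le\|z_B\|_2^2$. Together with (3.1), this gives

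$$|z_j|\le|z_l|+|z_j-z_l|\le\left(p^{-1/2}+4\sqrt n\right)\|z\|_{\mathcal B,\infty}.\qquad\square$$

### Proof of Corollary 6.6

*Proof.* If $\mu_{\rm gap}\ge2\sigma$, then every partition satisfying (A1) is $\frac12$-representative. Theorem 6.5 gives the claim, since $(\sqrt2+4\sqrt n)^2\le30n$.

If $\mu_{\rm gap}<2\sigma$, we show that every partition works. Fix any $j\ne l$, and let $\mathbb P'$ be the law of $A$ after the mean of column $l$ is replaced by that of column $j$. The shift $w$ in the mean satisfies $\|w\|_2^2\le4n\sigma^2$. The Gaussian likelihood ratio $\Lambda=d\mathbb P/d\mathbb P'$ therefore satisfies $\mathbb E'\Lambda^2=e^{\|w\|_2^2/\sigma^2}\le e^{4n}$. By Cauchy–Schwarz and (8.2) applied under $\mathbb P'$,

$$\mathbb P\big(E_{jl}(10n)^c\big)\le\Big(\mathbb E'\Lambda^2\cdot\mathbb P'\big(E_{jl}(10n)^c\big)\Big)^{1/2}\le\left(e^{4n}e^{-5n}\right)^{1/2}=e^{-n/2}.$$

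By the same union bound as before, $E_{jl}(10n)$ holds for all pairs with probability at least $1-de^{-n/4}$. On this event, take $z\in\operatorname{row}(A)$ and compare each entry with one of smallest magnitude, which is at most $\|z\|_2/\sqrt d$. By (3.1), every partition $\mathcal B$ satisfies

$$\|z\|_\infty\le\left(1+4\sqrt{10n}\right)\frac{\|z\|_2}{\sqrt d}\le\sqrt{200n}\;\|z\|_{\mathcal B,\infty}.\qquad\square$$
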